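# Sharp Separation Thresholds for Block Selection in Sparse Variational Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A block-diagonal scaling of the conditional covariance tightens the evidence lower bound (ELBO) of a sparse variational Gaussian process, by an amount that depends on how the data are divided into blocks. Hoxha and Paulin (2026) proved that compact groups of $b$ points are the best division once all correlations among different groups and the $M$ inducing points are small enough. Their proof allows correlations of order $1/(b+M)$. We determine how much separation is needed. First, for every Matérn kernel on $\mathbb R^d$, the correlations need not be small. Above any fixed minimum gap, a constant ratio of gap to group diameter suffices, whatever $b$, $M$ and the noise level. Second, for the RBF kernel on $\mathbb R^d$, the correlation threshold is $b^{-(2+o(1))/\log\log b}$, uniformly in $M$. Finally, over all kernels the threshold has order $1/(b+M)$, and we find its leading constant when $M\ll b$ and when $b\ll M$. None of the results requires the groups to lie along a chain of inducing points.

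## 1 Introduction

Exact Gaussian process (GP) regression on $N$ observations takes $O(N^3)$ time. Sparse variational inference (Titsias, 2009; Hensman et al., 2013) avoids this cost by maximizing an ELBO built on $M\ll N$ inducing variables. Titsias (2025) and Bui et al. (2025) tightened that bound by rescaling the conditional covariance, and Bui and Titsias (2025) tightened it again with a block-diagonal rescaling. The last bound depends on a partition of the data into blocks of size $b$.

Hoxha and Paulin (2026) proposed to choose this partition from the geometry of the inputs. Their Theorem 1 concerns data that form groups of kernel diameter at most $h$ along a chain of inducing points, with all other correlations at most $\delta$. It states that their algorithm finds the groups, and that the groups maximize the ELBO if $\delta$ is small enough. To our knowledge it is the only optimality guarantee for this problem. For unit prior variance and noise variance $\sigma^2$, its proof requires $\delta<\sigma^2/b$, and it requires the inducing points to explain less than a fraction $\sigma^2/b$ of the variance. The guarantee thus weakens as the blocks grow, which leads us to ask: *how far apart must the groups be in order to be the optimal blocks?*

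The answer depends on the kernel. For Matérn kernels, a separation independent of $b$, $M$ and $\sigma^2$ is enough, and tight groups may have correlations arbitrarily close to one with each other and with the inducing points (Theorem 1). For the RBF kernel, the squared separation must grow like $4\log b/\log\log b$, and the constant 4 is exact. For arbitrary kernels, the order $1/(b+M)$ cannot be improved, and we identify the leading constants (Theorem 2). The counterexamples behind Theorem 2 satisfy all the geometric hypotheses of Hoxha and Paulin, so these thresholds are also the best possible in their theorem.

The proofs start from the comparison of two partitions through their common refinement, which Hoxha and Paulin use in their partition-exchange bound. We estimate the resulting terms as mutual informations. Charging such terms to the parts of a partition is familiar from info-clustering (Chan et al., 2016), where block sizes are unconstrained. One step treats the objective as a Jensen gap, as in Bregman clustering (Banerjee et al., 2005; Davis and Dhillon, 2006). Schröfl and Floerchinger (2023) showed that separated regions of a free field share finite information, and we need a quantitative version of this for conditioned Matérn fields. The RBF counterexample uses polynomial extrapolation from noisy samples, in the spirit of Batenkov et al. (2019).

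## 2 Sparse Bounds

Consider GP regression with kernel $k$, inputs $x_1,\dots,x_N$, noise variance $\sigma^2>0$, and inducing points $Z=\{z_1,\dots,z_M\}$ with $\mathbf K_{\mathbf{uu}}\succ0$. Let $\phi$ be a feature map of $k$, and let $P_Z$ project onto the span of the $\phi(z_m)$. The kernel distance is $d_k(x,y)=\|\phi(x)-\phi(y)\|$. The residual features $\psi_i=(\mathbf I-P_Z)\phi(x_i)$ have Gram matrix
$$\mathbf D=\mathbf K_{\mathbf{ff}}-\mathbf Q_{\mathbf{ff}},\qquad \mathbf Q_{\mathbf{ff}}=\mathbf K_{\mathbf{fu}}\mathbf K_{\mathbf{uu}}^{-1}\mathbf K_{\mathbf{uf}}.$$
For an index set $A$ and a partition $\mathcal P$, put
$$F(A)=\log|\mathbf I+\sigma^{-2}\mathbf D[A,A]|,\qquad J(\mathcal P)=\sum_{A\in\mathcal P}F(A).$$
The collapsed bound of Bui and Titsias (2025) is
$$\log\mathcal N(\mathbf y;0,\mathbf Q_{\mathbf{ff}}+\sigma^2\mathbf I)-\tfrac12J(\mathcal P).$$
The uncollapsed bound depends on $\mathcal P$ through the same term.

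We are given groups $\mathcal Q=\{C_1,\dots,C_B\}$, each of size $b\ge2$. We call $\mathcal Q$ *optimal* if $J(\mathcal Q)<J(\mathcal P)$ for every other partition $\mathcal P$ into blocks of size $b$. It is then the unique maximizer of both bounds. Dividing $k$ and $\sigma^2$ by a common constant leaves $J$ unchanged, so we always assume $D_{ii}\le1$.

## 3 Why Pairwise Correlations Are Not Enough

Let $u$ be the smallest $D_{ij}$ over distinct $i,j$ in a common group, and let $v$ be the largest $|D_{ij}|$ across groups. Hoxha and Paulin obtain optimality from $u>(1+b/\sigma^2)v$. A factor of order $b$ is unavoidable in a condition of this form, because two half-groups share about $b^2/4$ correlations and their effects can add up. For a spatial kernel these correlations are largely redundant. We capture this with three further quantities.

- The *leakage* is
$$\mu=\max_m\Bigl\{-\sum_l\log(1-c_{m,l}^2)\Bigr\}.$$
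Here $c_{m,l}$ are the singular values of $P_{U_m}P_{V_m}$, where $U_m=\operatorname{span}\{\psi_i:i\in C_m\}$ and $V_m=\operatorname{span}\{\psi_i:i\notin C_m\}$.
- The *residual diameter* $h_D$ is the largest $\|\psi_i-\psi_j\|$ within a group.
- A number $s\in(0,1]$ is an *offset* if for each $m$ some vector $e_m$ with $\|e_m\|\le1$ satisfies $\langle e_m,\psi_i\rangle=s\,\mathbf 1\{i\in C_m\}$ for all $i$. Each group then has a common random shift of variance $s^2$ that no other group sees.

**Proposition 1 (Optimality criteria).** *Each of the following conditions implies that $\mathcal Q$ is optimal.*

*(a) $u>0$ and*
$$v<\frac{2\sigma^2}{b}\Bigl[-\log\Bigl(1-\frac{u^2}{(1+2\sigma^2/b)^2}\Bigr)\Bigr]^{1/2}.$$

*(b) $u>0$ and $\mu<u^2/2$.*

*(c) $\mu<\infty$ and $h_D\le s^6e^{-\mu/2}/13000$ for some offset $s$.*

Condition (a) holds whenever $u>(1+b/(2\sigma^2))v$, so it covers every case certified in the proof of Hoxha and Paulin's theorem. Conditions (b) and (c) contain neither $b$ nor $\sigma^2$, and (c) allows strongly dependent groups.

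The proof, in Appendix A.2, assigns a price to every subset of a group. Cutting a group loses at least the total price of its pieces, while joining pieces of different groups gains at most their total price.

## 4 Optimal Blocks

From now on $k(x,x)=1$, and Euclidean distances are measured in lengthscale units.

**The earlier hypotheses.** Call a configuration *$(h,\delta)$-separated* if $d_k\le h$ within groups, and $|k|\le\delta$ for observations in different groups, for distinct inducing points, and for observation–inducing pairs. The *chain conditions* are:

- $B=M-1$;
- each point of $C_m$ is strictly closer to both $z_m$ and $z_{m+1}$ than to any other inducing point;
- $d_k(z_m,z_{m+1})<d_k(z_m,z_j)$ for $j>m+1$.

Hoxha and Paulin (2026, Theorem 1) assume separation and the chain conditions. For $h^2<2$, they conclude that $\mathcal Q$ is optimal when $\delta$ is below some $\delta_0>0$.

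**Algorithm.** Their algorithm returns $\mathcal Q$ under the chain conditions for any value of $\delta$, so the results below apply to its output. Without a chain, an elementary greedy rule can be used.

> **Algorithm 1.** While unassigned observations remain, pick one of them and form a block with the $b-1$ unassigned observations nearest to it in $d_k$.

With linear-time selection this takes $O(NB)$ kernel-distance work, which is $O(NM)$ when $B=M-1$. Suppose that every distance within a group is smaller than every distance across groups, as in the perfect-separation assumption of Rujeerapaiboon et al. (2019). Then each step removes exactly one group, and the output is $\mathcal Q$. This covers every $(h,\delta)$-separated configuration with $\delta<1-h^2/2$.

**Matérn kernels.** Here only the ratio between gaps and diameters matters.

**Theorem 1 (Recovery at constant separation).** *Let $k$ be a Matérn kernel on $\mathbb R^d$ with any smoothness $\nu>0$, and let $L_0>0$. There is a constant $R=R(\nu,d,L_0)>1$ with the following property. Suppose that each group has Euclidean diameter at most $r$ and lies at distance at least*
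$$L\ge\max\{L_0,\,Rr\}$$
*from the other groups and from $Z$. Then Algorithm 1 returns $\mathcal Q$, and $\mathcal Q$ is optimal, for all $b$, $B$, $M$ and $\sigma^2$. The optimality statement is false for every $R<1$.*

The inducing points may be arbitrarily many and arbitrarily close to one another. Because $L_0$ may be small, they may explain any fraction of the prior variance below one. In the earlier parameters, every $h<\sqrt2$ admits a $\delta>0$, and every $\delta<1$ admits an $h>0$, with no dependence on $b$, $M$ or $\sigma^2$. The condition $\delta<\sigma^2/b$ would instead require $L$ to grow like $\log b$.

**Other kernels.** For a class of kernels, let $\delta^\star(b,M)$ be the supremum of the $\delta\in[0,1]$ such that $\mathcal Q$ is optimal in every $(h,\delta)$-separated configuration with $M$ inducing points and any number of groups of size $b$.

**Theorem 2 (Sharp thresholds).** *Fix $\sigma^2>0$ and $0<h<\sqrt2$, put $\rho=1-h^2/2$, and let $M\ge3$.*

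*(a) For the class of all unit-variance kernels, $\delta^\star\asymp1/(b+M)$. Moreover,*
$$\delta^\star\sim\frac{2\sigma^2\sqrt{-\log(1-\rho^2)}}{b}\quad\text{if }M/b\to0,\qquad\qquad \delta^\star\sim\frac1M\quad\text{if }b/M\to0.$$

*(b) For the RBF kernel on $\mathbb R^d$, with any fixed $d\ge1$,*
$$\log\frac1{\delta^\star}\sim\frac{2\log b}{\log\log b}\qquad\text{as }b\to\infty,\text{ uniformly in }M.$$

*Both statements also hold if $\delta^\star$ is defined using only configurations that satisfy the chain conditions.*

For $M\ll b$, the earlier condition gives $\delta_0\sim\rho\sigma^2/b$. The constant in (a) is more than twice as large, and the ratio is unbounded as $h\to0$. In (b) the threshold exceeds the earlier one by a factor $b^{1-o(1)}$.

Part (b) also shows that Theorem 1 fails for the RBF kernel. Its sample paths are analytic, and $b$ noisy values in a bounded set can determine them out to distance about $\sqrt{\log b/\log\log b}$. Two groups interact strongly once these ranges overlap. Appendices A.3–A.5 prove the two theorems.

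## 5 Conclusion

The separation that makes natural groups the best blocks is governed by the information they share. For Matérn kernels this information stays bounded as the groups grow, and constant separation suffices. For the RBF kernel the separation must grow slowly, at a rate we determined to first order. Correlations of order $1/(b+M)$ are necessary for worst-case kernels.

**Limitations.** The results concern equal-size groups at fixed hyperparameters and inducing points. Theorem 1 excludes inducing points inside a group, and its constant $R$ is not optimized. Theorems 1 and 2(b) treat the dimension as fixed. When $b$ and $M$ are comparable, Theorem 2(a) gives only the order of the threshold. We ran no experiments and make no claim about test error.

## References

Banerjee, A., Merugu, S., Dhillon, I. S., and Ghosh, J. (2005). Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6.

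Batenkov, D., Demanet, L., and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. *Inverse Problems*, 35. arXiv:1806.09749.

Bui, T. D., Ashman, M., and Turner, R. E. (2025). Tighter sparse variational Gaussian processes. *Transactions on Machine Learning Research*.

Bui, T. D. and Titsias, M. K. (2025). Sparse Gaussian processes: Structured approximations and Power-EP revisited. *NeurIPS*.

Chan, C., Al-Bashabsheh, A., Zhou, Q., Kaced, T., and Liu, T. (2016). Info-clustering: A mathematical theory for data clustering. arXiv:1605.01233.

Davis, J. V. and Dhillon, I. S. (2006). Differential entropic clustering of multivariate Gaussians. *NIPS*.

Hensman, J., Fusi, N., and Lawrence, N. D. (2013). Gaussian processes for big data. *UAI*.

Hoxha, M. and Paulin, D. (2026). Geometry-aware block selection for sparse variational Gaussian processes. arXiv:2610.28256.

Rujeerapaiboon, N., Schindler, K., Kuhn, D., and Wiesemann, W. (2019). Size matters: Cardinality-constrained clustering and outlier detection via conic optimization. *SIAM Journal on Optimization*, 29. arXiv:1705.07837.

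Schröfl, M. and Floerchinger, S. (2023). Relative entropy and mutual information in Gaussian statistical field theory. arXiv:2307.15548.

Titsias, M. K. (2009). Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*.

Titsias, M. K. (2025). New bounds for sparse variational Gaussian processes. *ICML*.

Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

# Supplementary Materials

## A Proofs

Let $g$ be the centred GP with the residual covariance, and let $Y_i=g(x_i)+\sigma\varepsilon_i$ with independent standard normal $\varepsilon_i$. We write $\mathcal I$ for twice the mutual information, and use its chain rule and data-processing inequality freely. For disjoint index sets,
$$\mathcal I(A;A'):=\mathcal I(Y_A;Y_{A'})=F(A)+F(A')-F(A\cup A')=-\sum_l\log(1-\gamma_l^2).\tag{1}$$
Here $\gamma_l$ are the singular values of $\Sigma_A^{-1/2}\mathbf D[A,A']\Sigma_{A'}^{-1/2}$, with $\Sigma_A=\mathbf D[A,A]+\sigma^2\mathbf I$. We also write $w(n)=n/(n+\sigma^2)$.

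### A.1 Splits and Mixtures

A *piece* is a nonempty proper subset of a group. A *split* is a partition of one group into $\ell\ge2$ pieces. A *mixture* is a family of $\ell\ge2$ pieces, taken from $\ell$ different groups, whose sizes sum to $b$. In either case put $n_j=|A_j|$, $p_j=n_j/b$ and
$$T=\sum_{j=1}^\ell F(A_j)-F\Bigl(\bigcup_jA_j\Bigr)=\sum_{j\ge2}\mathcal I(A_j;A_{<j}),\tag{2}$$
where $A_{<j}=A_1\cup\dots\cup A_{j-1}$ has size $n_{<j}$. The second expression holds for every ordering of the pieces, so it may be averaged over a random ordering. A *size-biased ordering* is one that puts $A_j$ first with probability $p_j$.

**Lemma 1 (Pricing).** *Let $\omega$ be a function on pieces such that $T\ge\sum_j\omega(A_j)$ for all splits and $T\le\sum_j\omega(A_j)$ for all mixtures. If one of these two inequalities is always strict, then $\mathcal Q$ is optimal.*

*Proof.* Let $\mathcal P\ne\mathcal Q$, and discard the blocks they have in common. The nonempty intersections of the remaining blocks and groups are pieces. They form a split of each remaining group and a mixture in each remaining block. By (2),
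$$J(\mathcal P)-J(\mathcal Q)=\sum_{\text{splits}}T-\sum_{\text{mixtures}}T.\tag{3}$$
Each piece occurs once in each sum, so the prices cancel and the difference is positive. $\square$

**Lemma 2 (Information inside a group).** *If $u>0$, then disjoint subsets $A,A'$ of one group, of sizes $n,n'\ge1$, satisfy*
$$\mathcal I(A;A')\ge-\log\bigl(1-u^2w(n)w(n')\bigr)\ge u^2w(n)w(n').$$

*Proof.* The averages of $Y_A$ and $Y_{A'}$ have covariance at least $u$, and variances at most $1/w(n)$ and $1/w(n')$. Apply the data-processing inequality. $\square$

**Lemma 3 (Information across groups).** *If $A\subset C_m$ and $A'\cap C_m=\emptyset$, then $\mathcal I(A;A')\le\mu\,w(|A|)\,w(|A'|)$.*

*Proof.* Let $\Psi_A$ have columns $\psi_i$, $i\in A$, and put $X_A=\Psi_A\Sigma_A^{-1/2}$. The eigenvalues of $\mathbf D[A,A]$ are at most $|A|$, so $\|X_A\|^2\le w(|A|)$. The $\gamma_l$ in (1) are the singular values of $X_A^\top P_{U_m}P_{V_m}X_{A'}$. Hence $\gamma_l^2\le a\,c_{m,l}^2$ with $a=w(|A|)w(|A'|)\le1$. Convexity gives $-\log(1-ax)\le-a\log(1-x)$, and summing over $l$ proves the claim. $\square$

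### A.2 Proof of Proposition 1

For a piece $A$ we write $n=|A|$ and $p=n/b$.

**Condition (a).** Take $\omega(A)=v^2n(b-n)/(2\sigma^4)$.

For a mixture, write its residual matrix as $\mathbf D_0+\mathbf E$, where $\mathbf D_0$ keeps the entries within pieces. As in Hoxha and Paulin (2026, Proposition 1), the function $t\mapsto-\log|\mathbf I+\sigma^{-2}(\mathbf D_0+t\mathbf E)|$ has derivative zero at $0$ and second derivative at most $\|\mathbf E\|_F^2/\sigma^4$ on $[0,1]$. Therefore
$$T\le\frac{\|\mathbf E\|_F^2}{2\sigma^4}\le\sum_j\omega(A_j).$$

For a split, put $a=\sigma^2(b+\sigma^2)$ and
$$G(x)=-\log\Bigl(1-\frac{u^2x}{x+a}\Bigr).$$
If $n+n'\le b$, then $w(n)w(n')\ge nn'/(nn'+a)$. Lemma 2 thus gives $\mathcal I(A_j;A_{<j})\ge G(n_jn_{<j})$. We have $G(0)=0$ and
$$G''(x)=\frac{(1-u^2)^2}{((1-u^2)x+a)^2}-\frac1{(x+a)^2}\le0.$$
Since $b^2/4+a=(b/2+\sigma^2)^2$, condition (a) says that $4G(b^2/4)/b^2>v^2/\sigma^4$. By concavity, $G(x)>v^2x/\sigma^4$ on $(0,b^2/4]$. Hence
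$$T>\frac{v^2}{\sigma^4}\sum_jn_jn_{<j}=\sum_j\omega(A_j).$$

**Condition (b).** Take $\omega(A)=\mu\,w(b)(1-p)w(n)$.

For a mixture, Lemma 3 bounds the $j$th term of (2) by $\mu w(b)w(n_j)$. Averaging over a size-biased ordering gives $T\le\sum_j\omega(A_j)$.

For a split, use a uniformly random ordering. The pieces preceding $A_j$ have expected total size $b(1-p_j)/2$. Lemma 2 and the inequality $w(n')\ge w(b)n'/b$, valid for $0\le n'\le b$, give
$$T\ge\tfrac12u^2w(b)\sum_j(1-p_j)w(n_j)>\sum_j\omega(A_j).$$

**Condition (c), strong noise.** Put $\tau=b/\sigma^2$, and suppose first that $\tau\le6400/s^4$. Then $2h_D(1+\tau)<s^2$. Define
$$W_A=\frac{\tau}{|A|}\sum_{i\in A}\psi_i\psi_i^\top,\qquad\Phi(W)=\log|\mathbf I+W|,$$
and take
$$\omega(A)=F(A)-p\,\Phi(W_A)-\tau^2h_D^2\,p(1-p).$$
For a split or mixture with union $S$, we have $W_S=\sum_jp_jW_{A_j}$ and $F(S)=\Phi(W_S)$. Hence
$$\sum_j\omega(A_j)-T=\Delta-\tau^2h_D^2\,\bar p,$$
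where
$$\Delta=\Phi(W_S)-\sum_jp_j\Phi(W_{A_j}),\qquad\bar p=\sum_{j\ne l}p_jp_l>0.$$

On $0\preceq W\preceq\tau\mathbf I$, the second derivative of $-\Phi$ in a direction $E$ lies between $\|E\|_F^2/(1+\tau)^2$ and $\|E\|_F^2$. Expand each $\Phi(W_{A_j})$ around $W_S$. The linear terms cancel, which leaves
$$\frac{\mathcal V}{2(1+\tau)^2}\le\Delta\le\frac{\mathcal V}2,\qquad\mathcal V=\sum_jp_j\|W_{A_j}-W_S\|_F^2=\tfrac12\sum_{j\ne l}p_jp_l\|W_{A_j}-W_{A_l}\|_F^2.$$

Within a group, $\|\psi_i\psi_i^\top-\psi_{i'}\psi_{i'}^\top\|_F\le2h_D$. A split therefore has $\|W_{A_j}-W_{A_l}\|_F\le2\tau h_D$, and so $\Delta\le\tau^2h_D^2\bar p$. In a mixture with $A_j\subset C_m$ and $l\ne j$,
$$\|W_{A_j}-W_{A_l}\|_F\ge\langle e_m,(W_{A_j}-W_{A_l})e_m\rangle=\tau s^2.$$
Thus $\Delta\ge\tau^2s^4\bar p/(4(1+\tau)^2)>\tau^2h_D^2\bar p$, as Lemma 1 requires.

**Condition (c), weak noise.** Now suppose $\tau>6400/s^4$. We only use that $49h_D^2\le s^2e^{-\mu}$.

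For a piece $A$, put $t=n/\sigma^2=p\tau$. Let $\bar Y_A$ and $\bar g_A$ be averages over $A$. Let $Y_A^\circ$ be the coordinates of $Y_A$ in an orthonormal basis of $\mathbf 1^\perp$. The noise in $\bar Y_A$ has variance $1/t$ and is independent of the noise in $Y_A^\circ$. With $\alpha(A)=\log(t\operatorname{Var}(\bar Y_A\mid Y_A^\circ))$, the chain rule gives
$$\mathcal I(A;A')=\mathcal I(Y_A^\circ;Y_{A'})+\alpha(A)-\log\bigl(1+t\operatorname{Var}(\bar g_A\mid Y_A^\circ,Y_{A'})\bigr).\tag{4}$$

*Mixtures.* Let $A\subset C_m$ and $A'\cap C_m=\emptyset$. The first term of (4) is at most $\mu$ by Lemma 3. It is also at most
$$\mathcal I(Y_A^\circ;g)\le\sigma^{-2}\sum_{i\in A}\operatorname{Var}(g(x_i)-\bar g_A)\le th_D^2.$$
Since $\|e_m\|\le1$, we have $\mathbf D\succeq s^2\mathbf 1_{C_m}\mathbf 1_{C_m}^\top$. The residual vector can therefore be represented as $g'+s\xi\mathbf 1_{C_m}$, with $\xi$ standard normal and independent of $g'$. Neither $Y_A^\circ$ nor $Y_{A'}$ involves $\xi$, so the conditional variance in (4) is at least $s^2$. A size-biased ordering now gives $T\le\sum_j\omega(A_j)$ for
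$$\omega(A)=(1-p)\bigl[\alpha(A)+\min\{\mu,th_D^2\}-\log(1+ts^2)\bigr].$$

*Splits.* Write $t_j=n_j/\sigma^2$ and $t_{<j}=n_{<j}/\sigma^2$. We have
$$\operatorname{Var}(\bar g_{A_j}-\bar g_{A_{<j}})\le h_D^2,\qquad\operatorname{Var}(\bar g_{A_{<j}}\mid\bar Y_{A_{<j}})\le\frac1{1+t_{<j}}.$$
The conditional variance in (4) is thus at most $2h_D^2+2/(1+t_{<j})$, and
$$\mathcal I(A_j;A_{<j})\ge\alpha(A_j)-\log(1+2t_jh_D^2)-2\log\frac{1+t_{<j}+t_j}{1+t_{<j}}.$$
The last terms telescope. A size-biased ordering gives
$$T\ge\sum_j\Bigl\{(1-p_j)\bigl[\alpha(A_j)-\log(1+2t_jh_D^2)\bigr]-2p_j\log\frac{1+\tau}{1+t_j}\Bigr\}.$$
To obtain $T>\sum_j\omega(A_j)$, it suffices to show for $0<p<1$ and $t=p\tau$ that
$$\log\frac{1+ts^2}{1+2th_D^2}-\min\{\mu,th_D^2\}>\frac{2p}{1-p}\log\frac{1+\tau}{1+p\tau}.\tag{5}$$
The right side is at most $2p\log(1/p)/(1-p)\le2$. There are three cases.

- If $th_D^2>1/4$, the left side is at least $\log(s^2/(6h_D^2))-\mu\ge\log(49/6)>2$.
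- If $th_D^2\le1/4$ and $ts^2\ge20$, the left side is at least $\log14-1/4>2$.
- If $ts^2<20$, the left side is at least $ts^2(\log21)/20-3th_D^2>ts^2/20$. Here $p<1/2$, so the right side is at most $4p\log(1+\tau)\le4t/\sqrt\tau<ts^2/20$.

This proves (5). Under each condition, Lemma 1 gives optimality. $\square$

### A.3 Proof of Theorem 1

After rescaling the inputs, $k(x,y)=\kappa(|x-y|)$ with $\kappa(t)=2^{1-\nu}\Gamma(\nu)^{-1}t^\nu K_\nu(t)$. We use two standard facts.

- The reproducing kernel Hilbert space $\mathcal H$ of $k$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm (Wendland, 2005, Corollary 10.13).
- We have $(t^\nu K_\nu)'=-t^\nu K_{\nu-1}$ and $K_\nu(t)\sim\sqrt{\pi/(2t)}\,e^{-t}$. Consequently $\kappa$ is decreasing, $\kappa(t)\gtrsim e^{-2t}$, and each derivative of $\kappa(|x|)$ is $O(e^{-3|x|/4})$ on $|x|\ge L_0/2$.

All constants in this proof depend only on $\nu$, $d$ and $L_0$. Take $\phi(x)=k(\cdot,x)$ and $q=\lceil\nu+d/2\rceil$, and fix a group $C_m$. Let $\bar U$ be the span of its prior features $\phi(x)$. Let $\bar V$ be the span of the prior features of all other observations and of $Z$.

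**A cutoff.** Mollify the indicator of the $L_0/4$-neighbourhood of $C_m$ at radius $L_0/4$. The resulting function $\chi$ equals one on $C_m$, and vanishes on the other groups and on $Z$. Its derivatives up to order $2q$ are $O(1)$, and its support has volume $O((1+r)^d)$.

Since $\chi$ vanishes on $Z$, we have $\langle\chi,\psi_i\rangle=\chi(x_i)=\mathbf 1\{i\in C_m\}$. Also $\|\chi\|_{\mathcal H}\lesssim(1+r)^{d/2}$, uniformly in $m$. There is therefore an offset
$$s\gtrsim(1+r)^{-d/2}.\tag{6}$$

Multiplication by $\chi$ has norm $O(1)$ on $L^2$ and on $H^q$. By interpolation, its norm on $\mathcal H$ is at most a constant $c_1$. Its adjoint maps $\phi(x)$ to $\chi(x)\phi(x)$, so the adjoint fixes $\bar U$ and annihilates $\bar V$. Hence
$$\operatorname{dist}(f,\bar V)\ge\|f\|/c_1\qquad\text{for }f\in\bar U.\tag{7}$$

**The cross-covariance.** Multiply $\kappa(|x|)$ by a smooth radial cutoff that vanishes for $|x|\le L-L_0/2$, equals one for $|x|\ge L$, and has $O(1)$ derivatives up to order $2q$. Call the product $\tilde\kappa(x)$, and put $G(x,y)=\chi(x)\tilde\kappa(x-y)$. Comparing Fourier weights and then applying Leibniz's rule gives
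$$\|G\|^2_{\mathcal H\otimes\mathcal H}\lesssim\|G\|^2_{H^{2q}(\mathbb R^{2d})}\lesssim(1+r)^d\int_{|x|\ge L-L_0/2}e^{-3|x|/2}\,dx.$$
So $\|G\|_{\mathcal H\otimes\mathcal H}^2\le\Theta:=c_2(1+r)^de^{-L}$.

We have $G(x,y)=k(x,y)$ whenever $x$ is in $C_m$ and $y$ is in another group or in $Z$. By bilinearity, $\langle G,f\otimes f'\rangle=\langle f,f'\rangle$ for $f\in\bar U$ and $f'\in\bar V$. Bessel's inequality, applied to products of orthonormal bases, gives
$$\|P_{\bar V}P_{\bar U}\|_F^2\le\Theta.\tag{8}$$

**Conditioning on the inducing points.** Let $\Pi=\mathbf I-P_Z$. Then $U_m=\Pi\bar U$, and $\bar V$ is the orthogonal sum of $V_m$ and the range of $P_Z$.

By (7), the map $\Pi:\bar U\to U_m$ has an inverse of norm at most $c_1$. Since $P_{V_m}\Pi=P_{V_m}$ and $V_m\subset\bar V$, (8) gives $\sum_lc_{m,l}^2\le c_1^2\Theta$. For $f\in\bar U$ we also have
$$\operatorname{dist}(\Pi f,V_m)=\operatorname{dist}(f,\bar V)\ge\|\Pi f\|/c_1,$$
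so $1-c_{m,l}^2\ge c_1^{-2}$. Finally, (8) gives $\|P_Z\phi(x)\|^2\le\Theta$ for $x$ in $C_m$. Using $-\log(1-x)\le x/(1-x)$ and the fact that $\Pi$ is a contraction, we conclude that
$$\mu\le c_1^4\Theta,\qquad u\ge\kappa(r)-\Theta,\qquad h_D^2\le2-2\kappa(r).\tag{9}$$

**Optimality.** For $r\le1$, (6) and (9) give $s\gtrsim1$ and $\mu\lesssim1$. Since $\kappa(r)\to1$ as $r\to0$, there is a constant $r_0\in(0,1]$ such that Proposition 1(c) applies whenever $r\le r_0$.

By (9) and $\kappa(r)\gtrsim e^{-2r}$, there is also a constant $c_3\ge1$ such that Proposition 1(b) applies whenever $L\ge c_3(1+r)$. Set $R=c_3(1+1/r_0)$. If $r>r_0$, then $L\ge Rr\ge c_3(1+r)$. Thus $\mathcal Q$ is optimal for every $r$. Because $L>r$, Algorithm 1 returns it.

**Failure for $R<1$.** On a line, take $C_1=\{-r,0\}$ and $C_2=\{L,L+r\}$ with $L=\max\{L_0,Rr\}$. For large $r$ we have $\kappa(L)^2\ge2\kappa(r)^2$. Put $a=(1+\sigma^2)^{-2}$. Without inducing points, pairing $0$ with $L$ changes $J$ by at most
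$$\log(1-a\kappa(L)^2)-2\log(1-a\kappa(r)^2)<0.$$
The change remains negative when the inducing points are far enough away. $\square$

### A.4 Proof of Theorem 2(a)

**Sufficiency.** Let $\delta<1/(M-1)$. As Hoxha and Paulin observe, Gershgorin's theorem bounds every entry of $\mathbf Q_{\mathbf{ff}}$ in absolute value by
$$\zeta=\frac{M\delta^2}{1-(M-1)\delta}.$$
Thus $u\ge\rho-\zeta$ and $v\le\delta+\zeta$. The bound on $v$ in Proposition 1(a) is at least $2\sigma^2u/(b+2\sigma^2)$. That proposition therefore applies in each of the following cases, where $\epsilon\in(0,1)$ is fixed.

- If $\delta\le c/(b+M)$ for a small $c=c(\rho,\sigma^2)$, then $\zeta\le\delta$, so $u\ge\rho/2$ and $v\le2c/b$.
- If $M/b\to0$ and $\delta=(1-\epsilon)2\sigma^2\sqrt{-\log(1-\rho^2)}/b$, then $\zeta=o(\delta)$.
- If $b/M\to0$ and $\delta=(1-\epsilon)/M$, then $\zeta\le\delta/\epsilon$, so $v=o(1/b)$.

These give the three lower bounds on $\delta^\star$. The upper bounds follow from two examples with $B=M-1$, in which the kernel is defined on a finite set of labelled inputs.

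**Many inducing points.** Let $v_1,\dots,v_M$ be the unit vertices of a regular simplex centred at the origin, so that their inner products are $-1/(M-1)$. Orthogonally to them, take unit vectors $a_1,\dots,a_B,\xi_1,\dots,\xi_N$. Let these be mutually orthogonal, except that $\langle\xi_{i_1},\xi_{i_2}\rangle=\epsilon>0$ for one $i_1\in C_1$ and one $i_2\in C_2$. Set
$$\phi(x_i)=\sqrt\rho\,a_m+\sqrt{1-\rho}\,\xi_i\quad(i\in C_m),\qquad\phi(z_m)=\sqrt{1-\epsilon^2}\,v_m+\epsilon\,\frac{a_1-a_2}{\sqrt2}.$$
For small $\epsilon$ this configuration is $(h,1/(M-1))$-separated.

The inducing features span the $M$-dimensional space generated by the $v_m$ and $a_1-a_2$. Hence $\mathbf K_{\mathbf{uu}}\succ0$, and both $a_1$ and $a_2$ have residual $(a_1+a_2)/2$. On $C_1\cup C_2$,
$$\mathbf D=\tfrac\rho2\mathbf 1\mathbf 1^\top+(1-\rho)\mathbf I+\mathbf E,$$
where $\mathbf E$ equals $(1-\rho)\epsilon$ at $(i_1,i_2)$ and $(i_2,i_1)$, and is zero elsewhere.

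Both groups have noisy covariance $\Sigma=\frac\rho2\mathbf 1\mathbf 1^\top+(1-\rho+\sigma^2)\mathbf I$. Exchange $i_2$ with a point of $C_1$ other than $i_1$. One block keeps covariance $\Sigma$, and the other has $\Sigma+\mathbf E$, with $\mathbf E$ restricted to that block. The off-diagonal entries of $\Sigma^{-1}$ are negative, so concavity gives
$$\log|\Sigma+\mathbf E|\le\log|\Sigma|+\operatorname{tr}(\Sigma^{-1}\mathbf E)<\log|\Sigma|.$$
Thus $\mathcal Q$ is strictly beaten, and $\delta^\star\le1/(M-1)$.

**Large blocks.** For $m=1,2$, divide $C_m$ into halves $A_m,A_m'$, with $|A_1|=|A_2'|=\lfloor b/2\rfloor$. Let $\mathcal P$ replace $C_1,C_2$ by $A_1\cup A_2$ and $A_1'\cup A_2'$. By (3),
$$J(\mathcal P)-J(\mathcal Q)=\mathcal I(A_1;A_1')+\mathcal I(A_2;A_2')-\mathcal I(A_1;A_2)-\mathcal I(A_1';A_2').\tag{10}$$

Fix $\beta>2\sigma^2\sqrt{-\log(1-\rho^2)}$. Put $\delta=\beta/b$, $\eta=\delta\sqrt{2b}$ and $\rho'=\rho/(1-\eta)$. For large $b$ we have $0<\rho'<1$. Define two matrices on $C_1\cup C_2$.

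- $\mathbf K_0$ equals $1$ within a half, $\rho'$ between the halves of a group, and $0$ across groups.
- $\mathbf H$ is symmetric, has entries $\pm1$ on $A_1\times A_2$, on $A_1'\times A_2'$ and on their transposes, and is zero elsewhere. Its sign blocks are submatrices of a Sylvester–Hadamard matrix whose order lies in $[b,2b)$, so $\|\mathbf H\|_2\le\sqrt{2b}$.

Then $(1-\eta)\mathbf K_0+\eta\mathbf I+\delta\mathbf H$ is a correlation matrix, and we use it as the kernel on $C_1\cup C_2$. Give each further group and each inducing point a single unit feature, orthogonal to all the others. The configuration is $(h,\delta)$-separated, and $\mathbf D=\mathbf K_{\mathbf{ff}}$.

The two halves of a group are independent noisy observations of two variables with correlation $\rho'$. Hence $\mathcal I(A_m;A_m')\le-\log(1-\rho'^2)$.

On each half, the noisy covariance acts as $(\sigma^2+\eta)\mathbf I$ on $\mathbf 1^\perp$. Projecting a sign block onto $\mathbf 1^\perp$ on both sides lowers its squared Frobenius norm by at most $2\|\mathbf H\|_2^2\le4b$. By (1),
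$$\mathcal I(A_1;A_2),\ \mathcal I(A_1';A_2')\ \ge\ \frac{\delta^2(\lfloor b^2/4\rfloor-4b)}{(\sigma^2+\eta)^2}\ \longrightarrow\ \frac{\beta^2}{4\sigma^4}>-\log(1-\rho^2).$$
Since $\rho'\to\rho$, (10) is negative for large $b$. Thus $\delta^\star\le\beta/b$ for large $b$, uniformly in $M$.

**Chain conditions.** In both examples, $k(x_i,z_m)$ does not depend on $m$, and $k(z_m,z_j)$ takes one value for all $m\ne j$. Let $k_0$ be the RBF kernel obtained by placing $z_m$ at $m$ and all of $C_m$ at $m+\frac12$. For small $\epsilon'>0$, the kernel $(1-\epsilon')k+\epsilon'k_0$ orders the distances to the inducing points as $k_0$ does. It therefore satisfies the chain conditions, and it is $(h,\delta+\epsilon')$-separated. By continuity, $\mathcal Q$ is still strictly beaten. Letting $\epsilon'\to0$ gives the same upper bounds. $\square$

### A.5 Proof of Theorem 2(b)

Let $k(x,y)=e^{-|x-y|^2/2}$, and define $r$ and $L$ by $\rho=e^{-r^2/2}$ and $\delta=e^{-L^2/2}$. Separation means that the groups have diameter at most $r$, and that the groups and inducing points are pairwise at distance at least $L$. With $\Lambda=\log b/\log\log b$, we must show that the transition occurs at $L^2\sim4\Lambda$. Fix $\epsilon\in(0,1/2)$. All estimates below are uniform in $M$ and $B$.

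We use the feature map $\phi(x)(t)=(2/\pi)^{d/4}e^{-|t-x|^2}$ in $L^2(\mathbb R^d)$. The Hermite functions $H_\alpha(t)=\mathrm{He}_\alpha(2t)\,\phi(0)(t)/\sqrt{\alpha!}$ are orthonormal. Their generating function and recurrence read
$$\phi(x)=e^{-|x|^2/2}\sum_\alpha\frac{x^\alpha}{\sqrt{\alpha!}}H_\alpha,\qquad2t_1H_\alpha=\sqrt{\alpha_1+1}\,H_{\alpha^+}+\sqrt{\alpha_1}\,H_{\alpha^-},\tag{11}$$
where $\alpha^\pm=\alpha\pm(1,0,\dots,0)$.

**Sufficiency.** Let $L^2=4(1+3\epsilon)\Lambda$, $n=\lceil(1+\epsilon)\Lambda\rceil$ and $q=\lceil\epsilon\Lambda\rceil$. Then $\vartheta=2\sqrt{n+q}/L$ converges to a limit below one. For $a\in\mathbb R^d$, let
$$\mathcal S_a=\operatorname{span}\{H_\alpha(\cdot-a):|\alpha|<n\}.$$
This is the space of polynomials of degree below $n$ multiplied by $\phi(a)$. It has dimension at most $n^d$ and is invariant under rotations about $a$.

*Near orthogonality.* By (11), multiplication by $t_1$ has norm at most $\sqrt j$ on the span of the $H_\alpha$ with $|\alpha|<j$, and it raises the degree by at most one. Hence $\|t_1^qf\|\le(n+q)^{q/2}$ for every unit $f\in\mathcal S_0$. The restriction of such an $f$ to $\{t_1\ge y\}$, for $y>0$, thus has norm at most $(\sqrt{n+q}/y)^q$. Cutting $\mathbb R^d$ along the hyperplane that bisects $a$ and $a'$ gives
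$$|\langle f,f'\rangle|\le2\Bigl(\frac{\vartheta L}{|a-a'|}\Bigr)^q\|f\|\|f'\|,\qquad f\in\mathcal S_a,\ f'\in\mathcal S_{a'}.$$
For centres at mutual distance at least $L$, a packing bound gives $\sum_{a'\ne a}(L/|a-a'|)^{d+1}=O(1)$. Once $q\ge d+1$, all choices of $f_a\in\mathcal S_a$ therefore satisfy
$$\Bigl\|\sum_af_a\Bigr\|^2\ge(1-\eta)\sum_a\|f_a\|^2,\qquad\eta=O(\vartheta^q)=e^{-\Omega(\Lambda)}.\tag{12}$$

*Splits.* Apply (12) to the centres $\{x_i\}\cup Z$. It gives $\|P_Z\phi(x_i)\|^2\le\eta$, so $u\ge\rho-\eta\ge\rho/2$ for large $b$. By Lemma 2, every split into $\ell$ pieces has
$$T\ge(\ell-1)u^2w(1)^2\ge\ell\omega_0,\qquad\omega_0=\rho^2w(1)^2/8.$$

*Mixtures.* Choose an input $a_m$ in each group. For $i\in C_m$, let $\phi_i^\circ$ be the projection of $\phi(x_i)$ onto $\mathcal S_{a_m}$. By (11), $\|\phi(x_i)-\phi_i^\circ\|^2$ is the probability that a Poisson variable of mean $|x_i-a_m|^2$ is at least $n$. This is at most $r^{2n}/n!$. Put
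$$\gamma^2=b\,r^{2n}/n!=b^{-\epsilon+o(1)}.$$

Consider a mixture with union $S$. Let $\mathbf K^\circ$ be block diagonal over its pieces, with entries $\langle\phi_i^\circ,\phi_{i'}^\circ\rangle$ in each block. Let $\mathbf E$ be the Gram matrix of the errors $\phi(x_i)-\phi_i^\circ$, $i\in S$, so that $\operatorname{tr}\mathbf E\le\gamma^2$. Apply (12) to the centres $\{a_m\}\cup Z$. For every $\beta\in\mathbb R^S$,
$$(1-\eta)\beta^\top\mathbf K^\circ\beta\le\Bigl\|(\mathbf I-P_Z)\sum_i\beta_i\phi_i^\circ\Bigr\|^2\le(1+\gamma)\,\beta^\top\bigl(\mathbf D[S,S]+\mathbf E/\gamma\bigr)\beta.$$

For $X,X'\succeq0$ and $0\le\lambda\le1$, we have
$$\log|\mathbf I+X+X'|\le\log|\mathbf I+X|+\operatorname{tr}X',\qquad\log|\mathbf I+\lambda X|\ge\lambda\log|\mathbf I+X|.$$
Put $F^\circ=\log|\mathbf I+\sigma^{-2}\mathbf K^\circ|$. Then
$$F(S)\ge(1-\eta-\gamma)F^\circ-\gamma/\sigma^2,\qquad\sum_jF(A_j)\le F^\circ+\gamma^2/\sigma^2.$$
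The second bound uses $\mathbf D[A_j,A_j]\preceq\mathbf K_{\mathbf{ff}}[A_j,A_j]=(\mathbf K^\circ+\mathbf E)[A_j,A_j]$.

The matrix $\mathbf K^\circ$ has rank at most $\ell n^d$ and norm at most $b$. Hence
$$T\le\ell(\eta+\gamma)\,n^d\log(1+b/\sigma^2)+(\gamma+\gamma^2)/\sigma^2.$$
Both $\eta$ and $\gamma$ decay faster than every power of $\log b$. For large $b$, every mixture thus has $T<\ell\omega_0$. Lemma 1 with $\omega\equiv\omega_0$ shows that $\mathcal Q$ is optimal.

**Necessity.** Now let $L^2=4(1-2\epsilon)\Lambda$ and $n=\lfloor(1-\epsilon)\Lambda\rfloor$. All points will lie on a line, so we may take $d=1$. Set
$$z_1=-3L,\qquad z_2=3L,\qquad z_m=4(m-2)L\quad(m\ge3).$$
Place $C_1$ in $[-r,0]$, $C_2$ in $[L,L+r]$, and $C_m$ at $(z_m+z_{m+1})/2$ for $3\le m<M$. Once $L>r$, this configuration is $(h,\delta)$-separated and satisfies the chain conditions.

Divide $C_1$ and $C_2$ into halves as in (10). Spread $A_1$ evenly over the nodes $t_j=-(j-1)r/n$, $1\le j\le n$, and spread $A_2$ over the mirrored nodes $L-t_j$. For large $b$, each node carries at least $b/(4n)$ observations. Put all of $A_1'$ at $0$ and all of $A_2'$ at $L$. Then
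$$\mathcal I(A_m;A_m')\le F(A_m')\le\log(1+b/\sigma^2).$$
By (10), it suffices to show that $\mathcal I(A_1;A_2)/\log b\to\infty$. We do this by showing that each of $A_1$ and $A_2$ nearly determines $g$ at the points $y_l=L/2+2l$, for $1\le l\le K=\lceil\sqrt L\rceil$.

*Extrapolation.* Let $y$ be one of these points. Uniformly in $l$,
$$y^2/n\to(1-2\epsilon)/(1-\epsilon)<1.$$
Let $\lambda_j$ be the Lagrange polynomials of the nodes $t_j$, and put $\beta_j=\lambda_j(y)e^{(t_j^2-y^2)/2}$. By (11),
$$\phi(y)-\sum_j\beta_j\phi(t_j)=e^{-y^2/2}\sum_{i\ge n}\frac{y^i-\sum_j\lambda_j(y)t_j^i}{\sqrt{i!}}\,H_i.$$
By Newton's remainder formula, the $i$th numerator equals $\prod_j(y-t_j)$ times the sum of all monomials of degree $i-n$ in $y,t_1,\dots,t_n$. Its absolute value is at most
$$(y+r)^n\,y^{i-n}(1-r/y)^{-n}=y^ie^{O(\sqrt n)}.$$
The squared norm of the error is therefore at most
$$e^{O(\sqrt n)}\,\mathbb P\{\mathrm{Poisson}(y^2)\ge n\}=e^{-\Omega(n)},$$
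by the Chernoff bound. Applying $\mathbf I-P_Z$ cannot increase it.

Estimate $g(y)$ by $\sum_j\beta_j\bar Y_j$, where $\bar Y_j$ averages the observations of $A_1$ at $t_j$. The weights satisfy
$$|\lambda_j(y)|\le\frac{(n(y+r)/r)^{n-1}}{(j-1)!\,(n-j)!}\le\frac{(2n(y+r)/r)^{n-1}}{(n-1)!}=n^{n/2}e^{O(n)}.$$
So the noise contributes variance at most
$$\frac{4n\sigma^2}{b}\sum_j\beta_j^2\le\frac{n^ne^{O(n)}}{b}=b^{-\epsilon+o(1)}.$$
The same argument applies to $A_2$ by reflection. For some $c>0$ and all large $b$, we obtain vectors $\hat g_1,\hat g_2\in\mathbb R^K$, linear in $Y_{A_1}$ and $Y_{A_2}$ respectively. Each estimates every $g(y_l)$ with mean squared error at most $e^{-cn}$.

*Shared information.* The prior Gram matrix of the $y_l$ has smallest eigenvalue at least $1-2\sum_{l\ge1}e^{-2l^2}>0.7$. The inducing points are at distance at least $L$ from each other and from the $y_l$, so Gershgorin's theorem gives $\|P_Z\phi(y_l)\|^2=O(e^{-L^2})$. Since $Ke^{-L^2}\to0$ and $Ke^{-cn}\to0$, it follows that $\operatorname{Cov}(\hat g_1)\succeq\mathbf I/4$ for large $b$.

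Also $\operatorname{Cov}(\hat g_1\mid\hat g_2)\preceq\operatorname{Cov}(\hat g_1-\hat g_2)$, and the latter has diagonal entries at most $4e^{-cn}$. Data processing and Hadamard's inequality give
$$\mathcal I(A_1;A_2)\ge\log\frac{|\operatorname{Cov}(\hat g_1)|}{|\operatorname{Cov}(\hat g_1\mid\hat g_2)|}\ge K(cn-\log16).$$
The right side has order $\Lambda^{5/4}$, which grows faster than $\log b$. Hence (10) is negative for large $b$, and $\mathcal Q$ is strictly beaten.

The two parts show that $2(1-2\epsilon)\Lambda\le\log(1/\delta^\star)\le2(1+3\epsilon)\Lambda$ for all large $b$ and all $M\ge3$. Letting $\epsilon\to0$ completes the proof. $\square$
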